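\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ep}{\epsilon}
\newcommand{\V}{\mathbb{V}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\tr}{^{\mathrm{T}}}
\newcommand{\jb}[1]{\langle #1\rangle}

\begin{document}

\title{Distribution of $\X\tr\X$ to any order when the idempotent
variance-covariance matrix is singular}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $\X$ is a vector of smooth functions of sample means whose
limiting distribution is centred Normal, with an idempotent
variance-covariance matrix of trace $k$. Then $T=\X\tr\X$ is asymptotically
$\chi^2_k$, and Zhang and Vrbik have proposed a $\frac1n$ correction in which
the singular directions add a constant to $T$. We prove that these
directions add an \emph{independent random variable}. Under Cram\'er's
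condition and the usual moment conditions, the distribution of $T$ is, uniformly
and to every order, the convolution of a regular chi-square expansion with
the law of a nonnegative shift. We obtain all terms of the expansion in
powers of $\frac1n$ from the cumulants of $\X$, without diagonalization, and
correct the constants of the first term. We also find the exact order,
typically $n^{-k/2}$, at which this expansion stops being uniform. No formula
based on finitely many cumulants can in general pass that order.
\end{abstract}

\section{Introduction}

Let $\xi_1,\dots,\xi_n$ be independent copies of an $m$-dimensional vector
$\xi$ with zero mean and identity variance-covariance matrix. From their mean
we build $p$ statistics
\[
\X=\sqrt n\,g(\bar\xi),
\]
where $g$ is measurable, infinitely differentiable near the origin, and
$g(0)=0$. We assume throughout that
\begin{equation}\label{ass}
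\E|\xi|^s<\infty\ \text{ for an integer }s\ge3,\qquad
\limsup_{|t|\to\infty}|\E e^{\ii t\cdot\xi}|<1 .
\end{equation}
The second requirement is Cram\'er's condition. The $j^{\rm th}$-order
cumulants of $\X$, computed by the delta method, have the form \cite{JM,BG}
\begin{equation}\label{cum}
\mathcal K^{(j)}=n^{1-j/2}\Big(\kappa^{(j,0)}+\frac{\kappa^{(j,1)}}n+\cdots\Big),
\qquad \kappa^{(1,0)}=0 .
\end{equation}
We write $\mu=\kappa^{(1,1)}$, $\V=\kappa^{(2,0)}=g'(0)g'(0)\tr$ and
$\V^{(1)}=\kappa^{(2,1)}$.

Let $\V$ be idempotent with trace $k\ge1$, and put $\W=\mathbb I-\V$. The
limiting distribution of
\[
T=\X\tr\X
\]
is then $\chi^2_k$. Zhang and Vrbik \cite{ZV} derived a formal $\frac1n$
correction to this limit, and expected the $\frac1{n^2}$ term to be hard to
find. Two examples with Normal $\xi$ show that the singular directions need
more care. In both, $k=1$, and $Y,Z$ are independent standard Normal variables.
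\begin{itemize}
\item If $\X=(Y,Y^2/\sqrt n)$, then $\kappa^{(3,0)}_{112}=2$. The derivation
in \cite{ZV} takes all such components to be zero, and its $\frac1n$ term is
incorrect here.
\item If $\X=(Y,Z^2/\sqrt n)$, these components do vanish. But the formula of
\cite{ZV} gives $\Pr(T\le3/n)=0$, while the true value is of order $n^{-1/2}$.
\end{itemize}

Our aim is to approximate $\Pr(T\le u)$, uniformly in $u$, to whatever order
the moments of $\xi$ allow. The results are collected as a theorem in
Section~\ref{concl}.

We put $\ep=n^{-1/2}$, $r=\lfloor s/2\rfloor-1$ and $\jb x=1+|x|$. The
standard Normal PDF in any dimension is $\phi$. Constants $C$ may change from
line to line, and $n$ is large. A quantity is \emph{negligible} if it is
$O(n^{-j})$ for every $j$.

\section{MGF and PDF of the transformed statistics}\label{sec2}

Since $\V$ is a projection, so is $g'(0)\tr g'(0)$. After rotating $\xi$ we
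may therefore write $x=(y,z)\in\mathbb R^k\times\mathbb R^{m-k}$, with
\begin{equation}\label{f}
f(x)\equiv|g(x)|^2=|y|^2+O(|x|^3).
\end{equation}
Then $T=f_\ep(\mathbf S)$, where $\mathbf S=\sqrt n\,\bar\xi$ and
$f_\ep(x)=\ep^{-2}f(\ep x)$.

Let $\psi_\ep=\phi\sum_{j=0}^{s-2}\ep^je_j$ be the Edgeworth density of
$\mathbf S$. Here $e_0=1$, and $e_j$ is a polynomial with the parity of $j$.
Theorem 20.1 of \cite{BR} states that, under \eqref{ass} and uniformly over
Borel sets $\mathcal B$,
\begin{equation}\label{BR}
\Big|\Pr(\mathbf S\in\mathcal B)-\int_{\mathcal B}\psi_\ep\Big|
\le o(\ep^{s-2})+C\int_{\operatorname{dist}(x,\partial\mathcal B)\le\lambda}\phi ,
\end{equation}
where $\lambda$ is exponentially small in $n$.

Taking for $\mathcal B$ the ball $\Omega=\{|x|\le\log n\}$ gives
$\Pr(\mathbf S\notin\Omega)=o(\ep^{s-2})$. So we may alter $g$ away from the
origin, and we take it to be smooth with compact support.

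Next take $\mathcal B=\Omega\cap\{f_\ep\le u\}$. On $2\Omega$ we have
$|\nabla f_\ep|\le C\log n$ and $\partial^2f_\ep/\partial y_1^2\ge1$. The
region of integration on the right of \eqref{BR} is covered by a thin
shell around $\partial\Omega$ and the set
$\{x\in2\Omega:|f_\ep-u|\le C\lambda\log n\}$. This set meets each line
parallel to the $y_1$ axis in a length $O(\sqrt{\lambda\log n})$, so the
integral is negligible. If $\nu_\ep$ denotes the image of $\psi_\ep\,dx$
under $f_\ep$, we conclude that
\begin{equation}\label{red}
\sup_u\big|\Pr(T\le u)-\nu_\ep(-\infty,u]\big|=o(\ep^{s-2}).
\end{equation}
It remains to analyse the signed measure $\nu_\ep$.

\subsection{Expanding the MGF}

The delta-method moments of $\X$ are the moments of $\ep^{-1}g(\ep x)$ under
$\psi_\ep$, expanded through $\ep^{s-2}$; this is how \eqref{cum} is to be
read \cite{BG}. Their generating function is
\[
M(t)=\exp\Big(\tfrac12t\tr\V t+\sum_{j\ge1}\ep^jR_j(t)\Big),\qquad
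R_j(t)=\sum_{i+2\ell=j+2}\frac{\kappa^{(i,\ell)}\circ t^{\,i}}{i!},
\]
where $\circ\,t^{\,i}$ contracts all $i\ge1$ indices with $t$. Let $M_j$ be
the coefficient of $\ep^j$ in $\exp\sum_i\ep^iR_i$. It is a polynomial with the
parity of $j$.

Up to $O(\ep^{s-1})$, the $i^{\rm th}$ moment of $\nu_\ep$ is
$(\nabla^2)^iM(0)$. For $\Xi(t)=e^{t\tr\V t/2}M_j(t)$, small $\theta>0$ and
a standard Normal vector $\mathbf G$, we have
\[
\sum_{i\ge0}\frac{\theta^i}{i!}(\nabla^2)^i\,\Xi(0)
=\E\,\Xi(\sqrt{2\theta}\,\mathbf G)=w^{k/2}\,\E M_j(\mathbf U),
\qquad w\equiv\frac1{1-2\theta},
\]
where $\mathbf U$ is centred Normal with variance-covariance matrix
\begin{equation}\label{Sig}
\Sigma=(w-1)\V+(1-w^{-1})\W .
\end{equation}
The second equality follows by absorbing $e^{\theta\mathbf G\tr\V\mathbf G}$
into the PDF of $\mathbf G$. Odd $j$ contribute nothing, and we define
\begin{equation}\label{P}
P_j(w)=\E M_{2j}(\mathbf U),\qquad 0\le j\le r .
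\end{equation}
For instance, with all $R_j$ evaluated at $\mathbf U$,
\[
P_1=\E\big(R_2+\tfrac12R_1^2\big),\qquad
P_2=\E\big(R_4+R_1R_3+\tfrac12R_2^2+\tfrac12R_1^2R_2+\tfrac1{24}R_1^4\big).
\]
By Wick's formula, $P_j$ is computed by contracting cumulant indices in pairs
with $\Sigma$. It is thus a polynomial in $w$ and $w^{-1}$, with $P_0=1$ and
$P_j(1)=0$ for $j\ge1$. We have shown that
\begin{equation}\label{mgf}
\sum_{i\ge0}\frac{\theta^i}{i!}\int u^i\,d\nu_\ep
=w^{k/2}\sum_{j=0}^rn^{-j}P_j(w)+O(\ep^{s-1}),
\end{equation}
separately for each power of $\theta$.

Since $w^{-1}=1-2\theta$, there is exactly one formal decomposition
\begin{equation}\label{split}
\log\sum_jn^{-j}P_j(w)=\sum_{j\ge1}n^{-j}L_j^+(w)+\sum_{j\ge1}n^{-j}L_j^-(\theta)
\end{equation}
with polynomials $L_j^\pm$ such that $L_j^+(1)=L_j^-(0)=0$. We shall see that
the two sums belong to two independent parts of $T$.

\subsection{The PDF in split coordinates}\label{coord}

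We use the splitting lemma of Morse theory \cite{GM}, whose proof is short.
By \eqref{f}, the equation $\partial_yf=0$ has a smooth local solution
$y=\eta(z)=O(|z|^2)$. Put
\[
\rho(z)=g(\eta(z),z),\qquad h(z)=f(\eta(z),z)=|\rho(z)|^2 .
\]
Taylor's formula gives $f(\eta(z)+y',z)=h(z)+y'^{\,\mathrm T}\mathbb G(y',z)\,y'$,
with $\mathbb G$ smooth, symmetric and $\mathbb G(0)=\mathbb I$. Taking
$\mathbb G^{1/2}y'$ as the new $y$, we get a local diffeomorphism $\Theta$ with
\[
\Theta(0)=0,\qquad\Theta'(0)=\mathbb I,\qquad f(\Theta(y,z))=|y|^2+h(z).
\]
Extend $\rho$ from a neighbourhood of $0$ to a smooth function with compact
support, and let $h_\ep(z)=\ep^{-2}|\rho(\ep z)|^2$.

Let $q$ be the order to which $\rho$ vanishes at $0$, so that
$2\le q\le\infty$. (If $m=k$ we set $q=\infty$.) For finite $q$, let $Q$ be the
leading homogeneous part of $\rho$, and put
\begin{equation}\label{H}
H=|Q(Z)|^2,\qquad\delta=n^{1-q},\qquad\gamma=\tfrac12k(q-1).
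\end{equation}
From now on $Z$ is standard Normal in $\mathbb R^{m-k}$. For $q=\infty$ we set
$\delta H=0$ and $\gamma=\infty$.

The equation $\partial_yf=0$ implies $\V\rho=O(|z||\rho|)$, while
$\W g'(0)=0$. The quadratic part of $\rho$ is therefore
$\frac12\W g''(0)[(0,z),(0,z)]$. So $q=2$ unless this form vanishes
identically.

For finite $q$ we have $h_\ep=\delta|\rho_\ep|^2$, where
$\rho_\ep(z)=\ep^{-q}\rho(\ep z)$ and $\rho_0=Q$. By the integral form of
Taylor's remainder, $\rho_\ep(z)$ and $h_\ep(z)$ are smooth in $(\ep,z)$.
Each of their derivatives is bounded by a power of $\jb z$ when $|\ep|\le1$.

For signed measures depending on $\ep$, write $\nu\sim\nu'$ if
\[
\int\jb u^i\,d|\nu-\nu'|=O(\ep^{s-1})\quad\text{for every }i .
\]
For a polynomial $\Pi(\ep,w,z)$, let $[\Pi]$ be the signed measure with
Fourier transform
\[
w^{k/2}\,\E\big(\Pi(\ep,w,Z)\,e^{\theta h_\ep(Z)}\big),\qquad\theta=\ii t .
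\]
Thus $[w^i\pi(z)]$ is the convolution of $\chi^2_{k+2i}$ with the image of
$\pi\phi\,dz$ under $h_\ep$. The definition extends to functions $\pi$ of
polynomial growth, and terms bounded by $C\ep^{s-1}\jb z^C$ may be dropped
under $\sim$. Call $\Pi$ \emph{even} if it is unchanged by
$(\ep,z)\to(-\ep,-z)$.

In the integral defining $\nu_\ep$, substitute $\ep^{-1}\Theta(\ep x)$ for
$x$, with the new $x$ in $\Omega$. The region left out lies outside
$\frac12\Omega$, so its contribution is negligible, even with polynomial
weights. The statistic becomes $|y|^2+h_\ep(z)$. Since $\ep|x|^3$ is bounded
on $\Omega$, Taylor's formula in $\ep$ turns the density into
\[
\psi_\ep\big(\ep^{-1}\Theta(\ep x)\big)\det\Theta'(\ep x)
=\phi(x)\Big(1+\sum_{j=1}^{s-2}\ep^j\tilde e_j(x)+O(\ep^{s-1}\jb x^C)\Big).
\]
The left side is unchanged by $(\ep,x)\to(-\ep,-x)$, so the polynomial
$\tilde e_j$ has the parity of $j$. We drop the remainder and extend the
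integral to all of $\mathbb R^m$.

For a monomial $y^\beta$, the integral
$\int e^{\theta|y|^2}y^\beta\phi(y)\,dy$ vanishes if $|\beta|$ is odd. Otherwise
it is a constant times $w^{k/2+|\beta|/2}$. Integrating out $y$ therefore gives
\begin{equation}\label{Pi}
\nu_\ep\sim[\Pi]\quad\text{for an even polynomial }\Pi\text{ with }\Pi(0,w,z)=1 .
\end{equation}

\section{Deriving the CDF of $T$}

Let $F_j$ be the CDF of $\chi^2_j$. For $u>0$ and $j>2$ it satisfies
$F_{j-2}=F_j+2F_j'$. We use this relation to define $F_j(u)$ for $j\le0$ and
$u>0$ as well. For $P(w)=\sum_ip_iw^i$, with negative powers allowed, put
\[
F[P]=\sum_ip_iF_{k+2i}.
\]
Then $F[\theta P]=-F[P]'$ on $u>0$.

\subsection{Separating the singular directions}\label{sep}

In \eqref{Pi} the variables $w$ and $z$ are coupled. We now remove the
coupling, one order at a time.

Let $\pi(z)$ be a polynomial with the parity of $j$ and with $\E\pi(Z)=0$.
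There is a polynomial vector field $\mathbf v$, of the opposite parity, with
$\pi=z\cdot\mathbf v-\operatorname{div}\mathbf v$. Indeed, for a Hermite
polynomial $\pi$ of degree $\ell\ge1$ one can take $\mathbf v=\nabla\pi/\ell$.
Integration by parts gives
\[
\E\big(\pi\,e^{\theta h_\ep}\big)
=\theta\,\E\big(\mathbf v\cdot\nabla h_\ep\;e^{\theta h_\ep}\big).
\]
Since $\theta w=\frac12(w-1)$, it follows that for $i\ge1$
\begin{equation}\label{key}
[\ep^jw^i\pi]=\big[\tfrac12\ep^j(w^i-w^{i-1})\,\mathbf v\cdot\nabla h_\ep\big].
\end{equation}
No negative power of $w$ appears on the right, and $\nabla h_\ep$ vanishes at
$\ep=0$. Replace $\nabla h_\ep$ by its Taylor polynomial in $\ep$. This shows
that $[\ep^jw^i\pi]\sim[\Pi']$ for an even polynomial $\Pi'$
\emph{divisible by} $\ep^{j+1}$.

We claim that for each $j\ge1$ there are even polynomials $A(\ep,w)$,
$B(\ep,z)$ and $\ep^j\Pi_j(\ep,w,z)$ such that
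\[
\nu_\ep\sim[AB+\ep^j\Pi_j],\qquad A(0,w)=A(\ep,1)=B(0,z)=1,
\]
with $A$ and $B$ of degree less than $j$ in $\ep$. For $j=1$ this is
\eqref{Pi}. Assume it for some $j$, and write
\[
\Pi_j(0,w,z)=\sum_{i\ge0}w^i\pi_i(z),\qquad\bar\pi_i=\E\pi_i(Z).
\]
Each $\pi_i$ has the parity of $j$, so $\bar\pi_i=0$ when $j$ is odd. Now
\[
\Pi_j(0,w,z)=\sum_{i\ge1}\bar\pi_i(w^i-1)
+\Big(\pi_0(z)+\sum_{i\ge1}\bar\pi_i\Big)
+\sum_{i\ge1}w^i\big(\pi_i(z)-\bar\pi_i\big).
\]
Add $\ep^j$ times the first of these three terms to $A$, and $\ep^j$ times the
second to $B$. This changes $AB$ by the sum of the two additions, plus a
multiple of $\ep^{j+1}$. The third term is moved to order $\ep^{j+1}$ by
\eqref{key}. The claim thus holds for $j+1$.

At $j=s-1$ we obtain
\begin{equation}\label{AB}
\nu_\ep\sim[AB],\qquad A=1+\sum_{j=1}^rn^{-j}A_j(w),\qquad
B=1+\sum_{j=1}^{s-2}\ep^jB_j(z).
\end{equation}
Comparing total masses gives $\E B(Z)=1$. The polynomial $B$ can be negative
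only where $|z|$ exceeds a positive power of $n$. So we make a negligible error
by replacing $B\phi$ with the PDF proportional to $\max(B,0)\phi$. Let $Z_n$
have this PDF, and put
\[
D_n=h_\ep(Z_n)=n\,|\rho(Z_n/\sqrt n)|^2\ge0 .
\]
Up to this error, the transform of $[AB]$ is the product
$w^{k/2}A(w)\cdot\E e^{\theta D_n}$. With \eqref{red}, this proves
\begin{equation}\label{conv}
\sup_u\big|\Pr(T\le u)-\E\,F[A](u-D_n)\big|=o(\ep^{s-2}).
\end{equation}

We next identify the two factors. The function $\E(Bh_\ep^\ell)$ is smooth and
even in $\ep$. Hence $\E D_n^\ell$ has an expansion in powers of $\frac1n$,
which for finite $q$ begins with $\delta^\ell\E H^\ell$. For $q=\infty$ and
$\ell\ge1$ it is negligible. The relation $\sim$ preserves moments up to
$O(\ep^{s-1})$, so \eqref{mgf} and \eqref{AB} give
\begin{equation}\label{id}
\sum_{j=0}^rn^{-j}P_j(w)\equiv A(w)\sum_{\ell=0}^r\frac{\theta^\ell}{\ell!}\,\E D_n^\ell
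\pmod{n^{-r-1}} .
\end{equation}
Take logarithms and use the uniqueness in \eqref{split}. Modulo $n^{-r-1}$,
\begin{equation}\label{AL}
A=\exp\sum_jn^{-j}L_j^+(w),
\end{equation}
and the cumulant generating function of $D_n$ is $\sum_jn^{-j}L_j^-(\theta)$.

By \eqref{id}, the power $w^{-\ell}$ first occurs in $P_{(q-1)\ell}$, where its
coefficient is $(-\frac12)^\ell\,\E H^\ell/\ell!\ne0$. In particular $P_j$ is a
polynomial in $w$ for $j<q-1$, but not for $j=q-1$. This allows $q$ to be read
from the cumulants.

\subsection{Corrections of every order}\label{outer}

Write $\mathcal F=F[A]$ and $u_*=\min(u,1)$. For $u>0$ and $x\ge0$ let
\[
\mathcal R_N(u,x)=\mathcal F(u-x)-\sum_{\ell=0}^N\frac{(-x)^\ell}{\ell!}\,\mathcal F^{(\ell)}(u).
\]
For each $j\ge k$ we have $|F_j^{(\ell)}(u)|\le Cu_*^{k/2-\ell}$. Consequently
\[
|\mathcal R_N(u,x)|\le Cx^{N+1}u_*^{k/2-N-1}.
\]
For $x\le u_*/2$ this follows from Lagrange's remainder. For $x>u_*/2$, each
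term of $\mathcal R_N$ obeys the bound separately.

Let $0\le N\le r$, put $x=D_n$ and take expectations. We have
$(-1)^\ell\mathcal F^{(\ell)}=F[\theta^\ell A]$ and $\E D_n^\ell=O(n^{-\ell})$.
By \eqref{id}, the terms through $n^{-N}$ add up to
$\sum_{j\le N}n^{-j}F[P_j]$. The other terms of the Taylor polynomial are
$O(n^{-N-1}u_*^{k/2-N})$. Therefore, uniformly in $u>0$,
\begin{equation}\label{out}
\Pr(T\le u)=\sum_{j=0}^Nn^{-j}F[P_j](u)
+O\big(n^{-N-1}u_*^{k/2-N-1}\big)+o(\ep^{s-2}).
\end{equation}

\subsection{Correction near the origin}\label{layer}

The error bound in \eqref{out} can blow up as $u\to0$. To see what happens
there, let $q$ be finite and put $N=\lfloor k/2\rfloor$ and
$c_k=2^{-k/2}/\Gamma(\frac k2+1)$.

The function $\mathcal F$ is the sum of $(1+O(\frac1n))\,c_ku_+^{k/2}$ and a
function whose $N^{\rm th}$ derivative is Lipschitz on $\mathbb R$, uniformly in
$n$. Hence
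\[
\mathcal R_N(u,x)=\big(1+O(\tfrac1n)\big)c_k\,\mathcal E(u,x)+O(x^{N+1}),
\]
where
\[
\mathcal E(v,x)=(v-x)_+^{k/2}-\sum_{\ell=0}^N\binom{k/2}{\ell}(-x)^\ell v^{k/2-\ell}.
\]
The $x$-derivatives of $\mathcal E$ of order less than $N$ vanish at $x=0$. The
$N^{\rm th}$ is a positive multiple of
\[
(-1)^N\big((v-x)_+^{k/2-N}-v^{k/2-N}\big),
\]
where $(\cdot)_+^0$ is the indicator of the positive half-line. Integrating $N$
times, we find for all $v>0$ that
\begin{gather*}
0\le(-1)^{N+1}\mathcal E(v,x)\le Cx^{k/2},\\
|\mathcal E(v,x)-\mathcal E(v,x')|\le C(x+x')^{(k-1)/2}|x-x'|^{1/2}.
\end{gather*}
We also find that $\mathcal E\ne0$ when $x>v$, and that $\mathcal E\to0$ as
$v\to\infty$. Since $H$ is unbounded, the function
\begin{equation}\label{Lam}
\Lambda(v)=c_k\,\E\,\mathcal E(v,H),\qquad v>0,
\end{equation}
is bounded, is never zero, and tends to $0$ at infinity.

Now $\mathcal E$ is homogeneous of degree $k/2$, and both $B-1$ and
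$\rho_\ep-Q$ are $O(\ep\jb z^C)$. Since $N+1>k/2$, the bounds above give,
uniformly in $u>0$,
\[
\E\,\mathcal R_N(u,D_n)=\delta^{k/2}\big(\Lambda(u/\delta)+o(1)\big).
\]
The derivatives $F_j^{(\ell)}$ with $j\ge k$ and $\ell\le N$ are bounded. Also,
the terms of \eqref{id} through $n^{-\gamma}$ involve only $\ell\le N$.
Collecting terms as before, we get uniformly in $u>0$
\begin{equation}\label{bl}
\Pr(T\le u)=\sum_{j\le\min(r,\gamma)}n^{-j}F[P_j](u)
+n^{-\gamma}\Lambda(u/\delta)+o(n^{-\gamma}+\ep^{s-2}),
\end{equation}
and each $F[P_j]$ in this sum is bounded. For $q=\infty$ the same formula holds
without the $n^{-\gamma}$ terms, because $\mathcal F$ is H\"older continuous
and $D_n$ has negligible moments.

When $s\ge2\gamma+2$, no finite sum $\sum_jn^{-\alpha_j}G_j(u)$, with distinct
$\alpha_j$ and with $G_j$ free of $n$, has uniform error $o(n^{-\gamma})$.
Suppose that one did. Its values at finitely many large $n$ determine the $G_j$
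linearly, so the $G_j$ are bounded, and terms with $\alpha_j>\gamma$ can be
dropped. At fixed $u$ we have $\Lambda(u/\delta)\to0$, so the remaining terms
must agree with the sum in \eqref{bl}. The error is then
$(\sup|\Lambda|+o(1))\,n^{-\gamma}$, a contradiction.

A more elaborate use of the cumulants does not help. Fix $k$, $q$ and
$J\ge1$. Let $\xi$ be standard Normal, and take
\[
g(y,z)=\Big(y,\ \sum_{i=1}^{2J}\lambda_iz_i^q\Big).
\]
Choose the $\lambda_i$ first as the roots of $\prod_{i=1}^{2J}(x-i)$, and then
as the roots of this polynomial plus a small nonzero constant. By Newton's
identities, the two choices have equal power sums of degree less than $2J$, and
different ones of degree $2J$. The two vectors $\X$ therefore have exactly the
same cumulants of all orders less than $2J$, for every $n$.

The $2J^{\rm th}$ cumulant of $Z_1^q$ counts connected Wick pairings, so it is
positive. The two values of $\E H^J$ thus differ. Here
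$T=|Y|^2+\delta H$, with $Y$ standard Normal in $\mathbb R^k$ and independent of
$H$, so
\[
n^\gamma\Pr(T\le\delta v)\to c_k\,\E(v-H)_+^{k/2}.
\]
The Laplace transform in $v$ of this limit determines the law of $H$. The two
CDFs of $T$ therefore differ somewhere by at least a constant times
$n^{-\gamma}$.

\subsection{The $\frac1n$ correction}\label{first}

Let $s\ge4$. We sum over repeated indices, and write $\kappa$ with three or
four indices for $\kappa^{(3,0)}$ or $\kappa^{(4,0)}$. Wick's formula gives
\begin{align*}
P_1={}&\tfrac12\Sigma_{ij}\big(\V^{(1)}_{ij}+\mu_i\mu_j\big)
+\tfrac18\Sigma_{ij}\Sigma_{i'j'}\big(\kappa_{iji'j'}+4\mu_i\kappa_{ji'j'}\big)\\
&+\Sigma_{ii'}\big(\tfrac1{12}\Sigma_{jj'}\Sigma_{ll'}+\tfrac18\Sigma_{jl}\Sigma_{j'l'}\big)
\kappa_{ijl}\kappa_{i'j'l'} .
\end{align*}
The four constants of \cite{ZV}, multiplied by $n$, are
\begin{align*}
a&=\tfrac12\V_{ij}\big(\V^{(1)}_{ij}+\mu_i\mu_j\big),&
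b&=\tfrac18\big(\kappa_{iijj}+4\mu_i\kappa_{ijj}\big),\\
d&=\W_{ij}\big(\V^{(1)}_{ij}+\mu_i\mu_j\big),&
c&=\tfrac1{12}\kappa_{ijl}\kappa_{ijl}+\tfrac18\kappa_{ijj}\kappa_{ill}.
\end{align*}
Since $\W\X$ is of order $\ep$, the tensor $\kappa^{(3,0)}$ vanishes when two of
its indices are contracted with $\W$, and $\kappa^{(4,0)}$ when three are. The
only parts of $b$ and $c$ that involve the singular directions are thus
\begin{align*}
b_1&=\W_{ij}\V_{i'j'}\big(\tfrac14\kappa_{iji'j'}+\tfrac12\mu_i\kappa_{ji'j'}\big),\\
c_1&=\W_{ii'}\big(\tfrac14\V_{jj'}\V_{ll'}+\tfrac18\V_{jl}\V_{j'l'}\big)\kappa_{ijl}\kappa_{i'j'l'} .
\end{align*}
With $\omega=w-1$ we have $\Sigma=\omega\V+2\theta\W$, so that
\[
P_1=a\omega+d\theta+(b-b_1)\omega^2+2b_1\omega\theta+(c-c_1)\omega^3+2c_1\omega^2\theta .
\]
Using $2\omega\theta=\omega-2\theta$, we arrive at
\begin{gather}
P_1=A_1+d^*\theta,\qquad A_1=a^*\omega+b^*\omega^2+c^*\omega^3,\notag\\
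a^*=a+b_1-c_1,\qquad b^*=b-b_1+c_1,\label{const}\\
c^*=c-c_1,\qquad d^*=d-2b_1+2c_1 .\notag
\end{gather}
By \eqref{id}, $d^*=\E H$ if $q=2$, and $d^*=0$ otherwise.

The constants of \cite{ZV} are thus correct exactly when $b_1=c_1=0$. In the
first example of the Introduction, $(a,b,c,d)=(0,3,\frac32,3)$, while
$(a^*,b^*,c^*,d^*)=(\frac32,\frac32,0,0)$. The latter values give
$F_1(u)-u^2F_1'(u)/n$, which agrees with solving $Y^2+Y^4/n\le u$ directly.

To this order, $D_n$ can be replaced by the simple variable $\delta H$. Let
$\mathcal F_1=F[1+A_1/n]$. We shall prove that, uniformly in $u$,
\begin{equation}\label{one}
\Pr(T\le u)=\E\,\mathcal F_1(u-\delta H)+o(\ep^{s-2})+
\begin{cases}O(n^{-2}),&k\ge2,\\ O(n^{-2}+n^{-(q+1/q)/2}),&k=1.\end{cases}
\end{equation}
Replacing $\mathcal F$ by $\mathcal F_1$ in \eqref{conv} costs $O(n^{-2})$,
which settles the case $q=\infty$. For finite $q$, put $\alpha=1/(2q)$ and
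\[
I(\ep,\tau)=\E\big(B(\ep,Z)\,e^{\ii\tau|\rho_\ep(Z)|^2}\big),\qquad
K=I(\ep,\tau)-I(0,\tau).
\]
The function $K$ is smooth and even in $\ep$, and it vanishes when $\ep=0$ or
$\tau=0$. So for $|\tau|\le1$ we have $K=\ii\tau\beta+O(\ep^2\tau^2)$, with
$\beta=O(\ep^2)$. For $|\tau|\ge1$ we claim that
\begin{equation}\label{osc}
|I(0,\tau)|\le C|\tau|^{-\alpha},\qquad
|K|\le C\min\big(\ep^2|\tau|^{1-\alpha},\ \ep^{2\alpha}\big).
\end{equation}

By conjugation we may take $\tau\ge1$. First let $\sigma=\sqrt\tau$ satisfy
$\sigma|\ep|\le1$, and put $\varrho=\sigma\rho_\ep$ and
$\mathcal L=z\cdot\nabla$. Then
\[
\mathcal L\varrho=q\varrho+\mathbf b,\qquad\mathbf b=\sigma\ep\,\partial_\ep\rho_\ep ,
\]
and all $z$-derivatives of $\mathbf b$ have polynomial bounds that are uniform in
$\ep$ and $\sigma$. Say that a function $\zeta$ has \emph{order} $j$ if every
$\mathcal L^i\zeta$, $i\ge0$, is $O(\jb z^{C_i}\jb\varrho^{\,j})$, again uniformly.
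Orders add under multiplication. The components of $\varrho$ have order $1$, and
$(1+2q|\varrho|^2)^{-1}$ has order $-2$. Direct differentiation gives
\[
e^{\ii|\varrho|^2}=\frac{1-2\varrho\cdot\mathbf b-\ii\mathcal L}{1+2q|\varrho|^2}\;e^{\ii|\varrho|^2}.
\]
The adjoint of $\mathcal L$ with respect to $\phi$ is $|z|^2-(m-k)-\mathcal L$,
which preserves orders. So each integration by parts lowers the order of $\zeta$
in $\E(\zeta e^{\ii|\varrho|^2})$ by one. Since
$|\varrho-\sigma Q|\le C\jb z^C$, any $\zeta$ of order at most $2$ satisfies
\[
\big|\E(\zeta e^{\ii|\varrho|^2})\big|
\le C\,\E\big(\jb Z^C\jb\varrho^{-1}\big)
\le C\,\E\big(\jb Z^C\jb{\sigma Q(Z)}^{-1}\big)\le C\sigma^{-1/q}.
\]
For the last step, fix a unit vector $\mathbf e$ with $Q(\mathbf e)\ne0$. On
every line parallel to $\mathbf e$, some component of $Q$ is a polynomial of
degree $q\ge2$ with a fixed nonzero leading coefficient. It is bounded below in
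modulus by a constant times the $q^{\rm th}$ power of the distance to its nearest
complex root. The integral of $\jb{\sigma Q}^{-1}$ over the line is therefore
$O(\sigma^{-1/q})$.

Taking $\ep=0$ and $\zeta=1$ proves the first bound in \eqref{osc}. Next,
$\partial_\ep^2(Be^{\ii|\varrho|^2})=\sigma^2\zeta e^{\ii|\varrho|^2}$ with
$\zeta$ of order $2$. Hence $|\partial_\ep^2I|\le C\tau^{1-\alpha}$. As $I$ is
even in $\ep$, this proves the second bound for $\tau\le\ep^{-2}$.

For $\tau>\ep^{-2}$ we use van der Corput's lemma \cite[Ch.~VIII, \S1.2]{St}: if
$|\varphi^{(j)}|\ge1$ on an interval and $j\ge2$, then
$|\int e^{\ii\tau\varphi}\chi|\le C_j\tau^{-1/j}(\sup|\chi|+\int|\chi'|)$. On
$|z|\le\log n$, the derivative of $|\rho_\ep|^2$ of order $2q$ along $\mathbf e$
is $(2q)!\,|Q(\mathbf e)|^2+o(1)$. Applying the lemma on each line gives
$|I(\ep,\tau)|\le C\tau^{-\alpha}$ plus a negligible term. Hence
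$|K|\le C\ep^{2\alpha}$, and \eqref{osc} is proved.

Up to a negligible error, $\E\mathcal F_1(u-D_n)-\E\mathcal F_1(u-\delta H)$ is
the CDF of a signed measure with transform
\[
w^{k/2}(1+A_1/n)\,K(\ep,\tau),\qquad\tau=\delta t .
\]
By Fourier inversion, such a CDF is bounded by the integral of the modulus of
the transform against $dt/|t|$. We also have $|w|\le\min(1,|t|^{-1})$. For $k=1$
the resulting bound is
\[
C\delta^{1/2}\int|\tau|^{-3/2}|K|\,d\tau=O(\delta^{1/2}\ep^{1+2\alpha})=O(\ep^{q+1/q}).
\]
For $k\ge2$ we first subtract $\ii\tau\beta I(0,\tau)$ from $K$. Since
$\ii\tau w^{k/2}=\frac\delta2(w^{k/2}-w^{k/2-1})$, the subtracted part
corresponds to a measure of total variation $O(\delta\ep^2)$. What is left of $K$ is
$O(\ep^2\min(\tau^2,|\tau|^{1-\alpha}))$, and it contributes at most
\[
C\delta\ep^2\int\tau^{-2}\min(\tau^2,|\tau|^{1-\alpha})\,d\tau=O(\delta\ep^2).
\]
As $\delta\ep^2\le n^{-2}$, this proves \eqref{one}.

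The worst error in \eqref{one}, namely $n^{-5/4}$, does occur. Take
$\X=(Y,\ep Z_1^2,\ep^2Z_2^3)$, for which $A_1=0$, and $u=n^{-2}$. Multiplied by
$n^{5/4}$, the probability tends to $\phi(0)^2$ times the expected area of
$\{y^2+z^4\le1-Z_2^6\}$, where $\phi$ is one-dimensional. The approximation,
scaled in the same way, tends to $\phi(0)^2$ times the larger area of
$\{y^2+z^4\le1\}$.

\section{Conclusion}\label{concl}

We collect what has been proved.

\medskip\noindent\textbf{Theorem.} {\itshape
Let $\X=\sqrt n\,g(\bar\xi)$ be as in the Introduction, with \eqref{ass}
satisfied and $\V$ idempotent of trace $k\ge1$. Let $r=\lfloor s/2\rfloor-1$.
Let $P_j$ and $A$ be computed from the cumulants of $\X$ by \eqref{P},
\eqref{split} and \eqref{AL}. Let $\rho$, $q$, $H$ and
$\gamma=k(q-1)/2$ be as in Section~\ref{coord}. All error terms below are
uniform in $u>0$.
\begin{enumerate}
\item[(i)] With the nonnegative variable $D_n=n|\rho(Z_n/\sqrt n)|^2$ of
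Section~\ref{sep},
\[
\Pr(T\le u)=\E\,F[A](u-D_n)+o(n^{1-s/2}).
\]
Here $F[A]$ is a finite combination of $F_k,F_{k+2},\dots$, and the cumulant
generating function of $D_n$ is $\sum_jn^{-j}L_j^-(\theta)$ through order $n^{-r}$.

\item[(ii)] For $0\le N\le r$,
\[
\Pr(T\le u)=\sum_{j=0}^N\frac{F[P_j](u)}{n^j}
+O\Big(\frac{\min(u,1)^{k/2-N-1}}{n^{N+1}}\Big)+o(n^{1-s/2}).
\]

\item[(iii)] The sum in (ii) has uniform error $o(n^{-N})$ if and only if
$N<\gamma$. If $s\ge2\gamma+2$, then
\[
\Pr(T\le u)=\sum_{j\le\gamma}\frac{F[P_j](u)}{n^j}
+\frac{\Lambda(n^{q-1}u)}{n^\gamma}+o(n^{-\gamma}),
\]
with the bounded, nowhere vanishing $\Lambda$ of \eqref{Lam}. In that case no
finite expansion in powers of $n$ has uniform error $o(n^{-\gamma})$.

\item[(iv)] For all $k\ge1$, $q\ge2$ and $J$, there are two statistics $\X$ with
these values of $k$ and $q$ whose cumulants up to order $J$ coincide for every
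$n$. The Kolmogorov distance between their laws of $T$ is at least a positive
constant times $n^{-\gamma}$ for large $n$.

\item[(v)] With the constants \eqref{const}, let $\mathcal F_1(u)=0$ for $u\le0$
and, for $u>0$,
\begin{multline*}
\mathcal F_1(u)=F_k(u)-\frac{2uF_k'(u)}{nk}\Big[a^*+b^*\Big(\frac u{k+2}-1\Big)\\
+c^*\Big(\frac{u^2}{(k+2)(k+4)}-\frac{2u}{k+2}+1\Big)\Big].
\end{multline*}
Then $\E\,\mathcal F_1(u-n^{1-q}H)$ approximates $\Pr(T\le u)$ with error
$o(\frac1n)$ if $s\ge4$. If $s\ge6$, the error is $O(n^{-2})$ for $k\ge2$ and
$O(n^{-5/4})$ for $k=1$; the exponent $5/4$ cannot be improved.
\end{enumerate}}

\medskip
Part (v) is the corrected and uniformly valid form of the result of \cite{ZV}.
Part (ii) supplies the $\frac1{n^2}$ term left open there, and all later terms.
Parts (iii) and (iv) show that the shift has to be random. For example, when
$q=2$ and $k\le2$, a constant shift cannot in general give uniform error
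$o(\frac1n)$.

The closest earlier work is that of Chandra and Ghosh \cite{CG}; see also
\cite{Ch}. Building on \cite{BG}, they proved the validity of expansions in
$F_k,F_{k+2},\dots$ for smooth functions of sample means, under a structural
condition on the Taylor polynomial of $f$. By Section~\ref{sep}, an expansion of
that form can describe $T$ only at orders $n^{-j}$ with $j<q-1$. When $q=2$ it
already fails at order $\frac1n$. Expansions for asymptotically chi-square
statistics are also developed in \cite{WN}. For fixed $u>0$, the existence of an
expansion such as (ii) is in line with this literature. What (ii) adds is the
formula \eqref{Sig}--\eqref{P} for singular $\V$, and the dependence of the
error on $u$. To our knowledge, the factorization (i) and the sharp statements
(iii)--(v) are new. The limited smoothness of the limiting CDF also causes the
rank-dependent first-order rates found for degenerate $U$-statistics in
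\cite{L}.

Cram\'er's condition excludes lattice data, for which we make no claim about the
CDF; results without that condition can be found in \cite{Go,GZ}. The moment
identities \eqref{mgf} and \eqref{id}, and the constants \eqref{const}, do not
depend on it.

Finally, the proof of \eqref{conv} used nothing about $f$ beyond smoothness and
\eqref{f}, which already gives $h(z)=O(|z|^3)$. So the convolution formula holds
for every smooth statistic $nf(\bar\xi)$ with $f(0)=0$, $f'(0)=0$ and
$\frac12f''(0)$ a nonzero projection, with no structural condition. The only
change is that $D_n=nh(Z_n/\sqrt n)$ may then take both signs.

\end{document}
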